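# THE ORDER OF CONVERGENCE OF A PRIMAL-DUAL ALGORITHM FOR RECTILINEAR AND MIXED FERMAT-WEBER PROBLEMS WITH CONTINUOUS DEMAND

Claude

*Autonomous unpublished manuscript*

We study the locations generated by the algorithm of Michelot and Lefebvre when the demand has a bounded density with bounded support. The dual variables start from zero, or from a monotone Lipschitz profile. The marginal densities of the rectilinear demand are assumed Lipschitz and positive near the optimum.

For the gauge $c\|\cdot\|_1$, let $f^*$ be the value of a marginal density at the optimum. The error in that coordinate oscillates with an amplitude equivalent to $c/k$ if $cf^*<3/4$, and of order $k^{-cf^*-1/4}$ if $3/4\le cf^*<7/4$, apart from unstable runs on which it is $O(k^{-2})$. It is always $O(k^{-2})$ if $cf^*>7/4$.

We then mix this gauge with a smooth one, whose demand stays away from the optimum and whose cost has a nonsingular Hessian. The exponents smaller than two become the numbers $1+\lambda$, where $\lambda<1$ is an eigenvalue of the rectilinear Hessian relative to the smooth one. They no longer depend on the step size.

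*Key words*: Fermat-Weber problem, continuous demand, mixed gauges, partial inverse method, order of convergence, hysteresis.

## 1. Introduction

Michelot and Lefebvre [9] derived from Spingarn's partial inverse method [13] an algorithm for the Fermat-Weber problem in which every existing facility may have its own gauge. For polyhedral gauges they proved finite termination when the optimal set has an interior point. They also gave a rectilinear example with three facilities, in which the error is a cosine damped at a geometric rate.

We ask what becomes of this example when the facilities are numerous enough to be described by a density, and whether mixing gauges changes the answer.

The algorithm is an instance of Douglas-Rachford splitting [4] and of progressive hedging [12]. The relevant results on methods of this family are of three kinds:

- in finite dimension, finite termination [1] and local linear convergence [7] hold under suitable hypotheses, and a related method for linear programming always identifies the active set [8]. These results describe the iterates once the active set is settled, which never happens for the rectilinear demands considered here.
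- in Hilbert space, the steps and the objective error are $o(k^{-1/2})$, and this exponent is optimal over all convex problems [3].
- for bang-bang control problems, which resemble our dual problem, power rates are known for gradient projection [11] and for a Bregman iteration [10]. Their exponents come from a bound on the measure of the set where a switching function is small.

In our problem the exponent depends on more than the order of such a bound: it varies continuously with the data. Take the gauge $c\|\cdot\|_1$, where $c$ acts as a step size. Under the hypotheses on the demand and on the start given in the abstract, each coordinate of the error behaves as follows (Theorem 4.1).

| Range | Error |
|---|---|
| $cf^*<3/4$ | $c\,k^{-1}(\cos\theta_k+o(1))$ |
| $3/4\le cf^*<7/4$ | $R\,k^{-cf^*-1/4}(\cos\theta_k+o(1))$, with $R>0$ |
| $cf^*>7/4$ | $O(k^{-2})$ |

The first two lines admit exceptional runs, with error $O(k^{-2})$, which an arbitrarily small perturbation of one iterate destroys. In the first line the amplitude depends neither on the demand nor on the starting point.

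Now let part of the demand, lying away from the optimum, use a smooth gauge such as the Euclidean norm. Let $H_1$ and $H_2$ be the Hessians of the rectilinear and smooth costs, with $H_2$ nonsingular. Up to $O(k^{-2}\log k)$, the error is then a combination of the powers $k^{-1-\lambda}$, where $\lambda$ runs through the eigenvalues of $H_2^{-1}H_1$ smaller than one (Theorem 5.1). All these powers occur for suitable starts. The smooth demand alone would give linear convergence, so a small rectilinear share can slow the algorithm almost to order $1/k$, whatever the step size. We know of no earlier laws of either kind for these splitting methods.

An exponent that depends on step size and slope is familiar in stochastic approximation with steps $c/k$ [2]. Here the step is constant, and the factor $1/k$ is produced by the algorithm itself. Our proofs borrow the energy inequality of the stop operator of hysteresis theory [6], Razumikhin's argument for delay equations [5], the asymptotic treatment of second order recurrences [15], and the idea of a scale-invariant monotone energy [14].

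The remaining sections are arranged in this way:

- Section 2 states the problem and the algorithm.
- Section 3 collects preliminary estimates.
- Section 4 treats the rectilinear gauge, and Section 5 mixed gauges.
- Section 6 gives two examples, and Section 7 some open points.

## 2. Problem description and algorithm

The demand is divided into finitely many classes, each with its own gauge. We write $\gamma_a$ for the gauge of the demand point $a\in\mathbb R^n$ and $B_a^0$ for its polar ball, which is compact and contains zero in its interior. The demand is a probability measure $\mu$ whose restriction to each class has a bounded density with bounded support. The problem is to

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\quad \Phi(x)=\int\gamma_a(x-a)\,d\mu(a).$$

We denote by $(\cdot,\cdot)$ and $|\cdot|$ the Euclidean scalar product and norm, and by $\|\cdot\|$ the $L^2$ norm. We put $\Delta t_k=t_{k+1}-t_k$. The letter $C$ stands for positive constants independent of $k$.

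The function $\Phi$ is differentiable, with $\nabla\Phi(x)=\int\nabla\gamma_a(x-a)\,d\mu$. **We place the origin at an optimal location**, and suppose that

$$\Phi(x)\ge\Phi(0)+|x|^2/C\quad\text{near }0. \tag{2.1}$$

This will be a consequence of the hypotheses of Sections 4 and 5. The dual solution is $u^*(a)=\nabla\gamma_a(-a)$, and $\int u^*d\mu=0$.

With integrals in place of weighted means, the algorithm of [9] starts from $x_0\in\mathbb R^n$ and $p_0\in L^2(\mu;\mathbb R^n)$ with $\int p_0\,d\mu=0$. It computes

$$u_{k+1}(a)=\operatorname{Proj}_{B_a^0}(x_k-a+p_k(a)),\qquad g_{k+1}=\int u_{k+1}\,d\mu,$$

$$x_{k+1}=x_k-g_{k+1},\qquad p_{k+1}=u_{k+1}-g_{k+1}.$$

Put $u_0=p_0$, $g_0=0$ and $y_k=x_k-g_k$, so that $y_k=2x_k-x_{k-1}$ for $k\ge1$. Then

$$u_{k+1}=\operatorname{Proj}_{B_a^0}(u_k+y_k-a), \tag{2.2}$$

and the characterization of a projection gives

$$|\Delta u_k|^2\le(y_k-a,\Delta u_k)\qquad(k\ge1). \tag{2.3}$$

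The map sending $z_k=x_k+p_k$ to $z_{k+1}$ is the resolvent of a maximal monotone multifunction [13], hence firmly nonexpansive, and it fixes $u^*$. So $\{z_k\}$ is bounded, and

$$D_k=\|z_k-z_{k-1}\|^2=|g_k|^2+\|p_k-p_{k-1}\|^2$$

satisfies

$$|\Delta g_k|^2\le D_k-D_{k+1}. \tag{2.4}$$

Multiplying all gauges by one constant does not move the optimum. It amounts to changing the step size.

## 3. Preliminary estimates

### 3.1. An a priori bound

The asymptotic analysis needs a first bound on the iterates, which we prove for arbitrary gauges.

**Lemma 3.1.** *Let $x\in\mathbb R^n$, $\delta>0$ and $\|e\|^2\le\delta^3$. If $u(a)\in\partial\gamma_a(x-a+t(a))$ with $|t(a)|\le\delta+|e(a)|$, then*

$$\int|u(a)-\nabla\gamma_a(x-a)|\,(\delta+|e(a)|)\,d\mu\le C\delta^2 .$$

**Proof.** Where $|e|>\delta$, the integrand is at most $C|e|^2/\delta$. Elsewhere $|t(a)|\le2\delta$. The function

$$\varphi(t)=\gamma_a(x-a+t)-\gamma_a(x-a)-(\nabla\gamma_a(x-a),t)$$

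is convex and nonnegative. With $r=3\sqrt n\,\delta$ and the canonical basis $(\mathbf e_i)$, we therefore have

$$\delta\,|u(a)-\nabla\gamma_a(x-a)|\le\max_{|t|\le3\delta}\varphi(t)\le\sum_i\big(\varphi(r\mathbf e_i)+\varphi(-r\mathbf e_i)\big).$$

The $i$th term is a second difference of a convex Lipschitz function. Its integral in $a$ along any line parallel to $\mathbf e_i$ is at most $Cr^2$. The result follows since the densities and their supports are bounded. ∎

**Proposition 3.1.** *For $k\ge1$ we have $|x_k|+D_k^{1/3}\le C\min\{1/k,D_1^{1/3}\}$, where $C$ depends only on the problem and on a bound for $\|z_0\|$. In particular*

$$x_k=O(1/k),\qquad y_k=O(1/k),\qquad g_k=O(k^{-3/2}). \tag{3.1}$$

**Proof.** Let $0<\delta\le C$ and $D_k\le\delta^3$. With $e=p_k-p_{k-1}$, the definition of $u_k$ means that $u_k\in\partial\gamma_a(x_k-a-e)$. Lemma 3.1 gives $|g_k-\nabla\Phi(x_k)|\le C\delta$. By (2.1) and convexity, $|x|\le C|\nabla\Phi(x)|$ on bounded sets. Hence $|x_k|\le C\delta$.

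Put $G_k=\int(\gamma_a(-a)+(a,u_k))\,d\mu\ge0$. We have

$$(u_k,x_k-a-e)=\gamma_a(x_k-a-e)\ge\gamma_a(-a)+(u^*,x_k-e).$$

So Lemma 3.1, applied at $x=0$, gives $G_k\le\int(u_k-u^*,x_k-e)\,d\mu\le C\delta^2$. Thus $L_k=G_k+(x_k,g_k)$ satisfies $|L_k|\le C\delta^2$. By (2.4), the same bounds hold at all later indices.

Integrating (2.3) gives $\|\Delta p_j\|^2\le(x_{j+1},\Delta g_j)-\Delta G_j$. Moreover $|g_{j+1}|^2=(x_j-x_{j+1},g_{j+1})$. Adding, we obtain

$$D_{j+1}\le(x_j+x_{j+1},\Delta g_j)-\Delta L_j .$$

Sum over $k\le j<k+T$, and use (2.4) and the Cauchy-Schwarz inequality:

$$T\,D_{k+T}\le C\delta^{5/2}\sqrt T+C\delta^2 .$$

Consequently $D_{k+T}\le(\delta/2)^3$ as soon as $T\ge C/\delta$. Repeated halving from $\delta=D_1^{1/3}$ proves the assertion. ∎

### 3.2. The dual profile of a rectilinear class

Suppose that one class has the gauge $c\|\cdot\|_1$, whose polar ball is $[-c,c]^n$. We assume from now on:

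**(R)** Each one-dimensional marginal of this class has a density which is Lipschitz near $0$ and positive at $0$.

**Definition 3.1.** A start $(x_0,p_0)$ is *regular* if, on the rectilinear class, the $i$th component of $p_0(a)$ is a nonincreasing Lipschitz function of $a_i\in\mathbb R$ alone, for each $i$.

Every start with $p_0=0$ is regular, and so is every iterate of a regular start. We number the iterates from an integer at least equal to the Lipschitz constant of the start. This shift does not affect our conclusions.

Fix a coordinate and omit its index. Let $f$ be the marginal density, let $h=2cf(0)$, and let $[t]$ be the projection of $t$ onto $[-c,c]$. By (2.2), $u_{k+1}(a)=[u_k(a)+y_k-a]$. So $u_k$ is a nonincreasing $k$-Lipschitz function on $\mathbb R$, while $u^*(a)=-c\operatorname{sign}a$. Put

$$s_k=u_k(0),\qquad\psi_k=\int(u_k-u^*)f\,da .$$

*Convention.* In the lemmas of this subsection and of Section 4, the constants, the terms $o(\cdot)$ and the words "for large $k$" are uniform when $p_0$ is fixed and $x_0$ stays in a bounded set.

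**Lemma 3.2.** *There exist $K\ge3c$ and $\varepsilon_0\in(0,c)$ such that, for large $k$:*

(i) *$u_k(a)=u^*(a)$ for $|a|\ge K/k$; hence $\psi_k=O(1/k)$ and $\Delta\psi_k=O(k^{-2})$;*

(ii) *$k|\psi_k|\le\varepsilon_0$ implies $|s_k|\le c-\varepsilon_0$.*

**Proof.** Let $a\ge K/k$. For $k/2\le j<k$, (3.1) gives $y_j-a\le(C-K)/k$. For $K$ large these steps bring $u_j(a)$ to $-c$ and keep it there. Negative $a$ are treated in the same way. The bound on $\Delta\psi_k$ follows from $|\Delta u_k|\le|y_k-a|$.

If $s_k>c-\varepsilon_0$, then $u_k-u^*\ge\max\{c-ka,0\}$ for $a>0$, and $u_k-u^*\ge-\varepsilon_0$ for $a<0$. Thus $k\psi_k\ge f(0)(c^2/4-2K\varepsilon_0)$, which exceeds $\varepsilon_0$ if $\varepsilon_0$ is small. The other sign is symmetric. ∎

Given $k_0\ge1$, choose a Lipschitz function $q$ with $q(0)=0$ such that $u_{k_0}=[\ell_{k_0}]$, where

$$\ell_k(a)=s_k+q(a)-ka .$$

The *canonical* choice is $q(a)=u_{k_0}(a)-s_{k_0}+k_0a$, which is $k_0$-Lipschitz. For large real $t$, define

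$$\Psi_t(s)=\int\big([s+q(a)-ta]-u^*(a)\big)f\,da,\qquad\sigma_t=-t\,\Psi_t(0)/h .$$

**Lemma 3.3.** (i) *If $|s_k|+k|y_k|<c$ for $k_0\le k<k_1$, then $\Delta s_k=y_k$ for these $k$. Moreover $u_k=[\ell_k]$ and $\psi_k=\Psi_k(s_k)$ for $k_0\le k\le k_1$.*

(ii) *With constants depending only on $c$, $f$ and the Lipschitz constant of $q$,*

$$\Psi_k'(s)=h/k+O(k^{-2})\ \ (|s|\le c),\qquad\sigma_k=O(k^{-1}),\quad\Delta\sigma_k=O(k^{-2}),\quad\Delta^2\sigma_k=O(k^{-3}).$$

**Proof.** (i) Since $|s_k+y_k|<c$, we have $\Delta s_k=y_k$ and $\Delta\ell_k=y_k-a$. Suppose that $u_k=[\ell_k]$. Where $|\ell_k|\le c$, it follows that $u_{k+1}=[\ell_{k+1}]$. Where $\ell_k<-c$, the Lipschitz bound gives $ka\ge c+s_k>k|y_k|$, so $u_{k+1}$ and $[\ell_{k+1}]$ both equal $-c$. The case $\ell_k>c$ is symmetric.

(ii) The derivative $\Psi_t'(s)$ is the integral of $f$ over an interval with end points $(s\pm c)/t+O(t^{-2})$. This gives the first estimate.

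For $s=0$, call the end points $a_\pm(t)$. They solve $ta-q(a)=\pm c$, so they are Lipschitz in $t$, with $a_\pm'=\mp c/t^2+O(t^{-3})$ almost everywhere. For $\beta(t)=\Psi_t(0)$ we get

$$\beta'=-\int_{a_-}^{a_+}af\,da,\qquad\beta''=a_-f(a_-)a_-'-a_+f(a_+)a_+'=O(t^{-4}),$$

because the leading terms cancel. Since $\beta$ and $\beta'$ vanish at infinity, $\beta'=O(t^{-3})$ and $\beta=O(t^{-2})$. The estimates on $\sigma_k$ follow. ∎

## 4. The rectilinear case

In this section all the demand has the gauge $c\|\cdot\|_1$, (R) holds and the start is regular. The coordinates evolve independently, so we take $n=1$. Then $g_k=\psi_k$. We put

$$\kappa=cf(0)+\tfrac14=\tfrac h2+\tfrac14 .$$

As long as Lemma 3.3(i) applies, $(x_k,s_k)$ is an oscillator, and the amplitude of $x_k$ decays like $k^{-\kappa}$. But that lemma needs an amplitude smaller than $c/k$. Above this level, dual variables that had reached their bounds leave them again. Our aim is to show that this effect dissipates energy quickly enough to hold the amplitude at $c/k$.

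By (3.1) and Lemma 3.2, we can choose $k_0$ such that $|s_k|\le c-\varepsilon_0$ for $k\ge k_0$. Take the canonical $q$, and put

$$\eta_k=u_k-[\ell_k],\qquad\bar\eta_k=\int\eta_kf\,da,\qquad\rho_k=\int|\eta_k|f\,da,\qquad M_k=\sup|\eta_k| .$$

For $k\ge k_0$ the algorithm reads

$$\Delta s_k=y_k=x_k-\psi_k,\qquad\Delta x_k=-\psi_{k+1},\qquad\psi_k=\Psi_k(s_k)+\bar\eta_k . \tag{4.1}$$

For $a>0$ we have $u_k(a)+y_k-a\le s_{k+1}<c$, so only the lower bound $-c$ can act. Hence $\eta_k(a)\ge0$. If $\eta_k(a)>0$, there is a last index $j$, with $k_0<j<k$, such that $u_j(a)=-c$. Then

$$0<\eta_k(a)\le u_k(a)+c=s_k-s_j-(k-j)a,\qquad ja\ge c+s_j\ge\varepsilon_0 . \tag{4.2}$$

Symmetric statements hold for $a<0$, where $\eta_k\le0$.

**Lemma 4.1.** *We have $s_k=O(k^{-1/2})$.*

**Proof.** Let $0<\vartheta\le1/2$ be such that $\vartheta|s_k|\le\varepsilon_0$ for large $k$. Consider a large $k$ such that $k^\vartheta|s_k|\ge j^\vartheta|s_j|$ for $k_0\le j\le k$. By symmetry, suppose that $s_k\le0$. For these $j$,

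$$s_k-s_j\le|s_k|\big((k/j)^\vartheta-1\big)\le\varepsilon_0(k-j)/j .$$

This excludes (4.2), so $\eta_k\le0$ everywhere. Therefore

$$\psi_k\le\Psi_k(s_k)\le-h|s_k|/(2k)+Ck^{-2},$$

and (3.1) gives $|s_k|\le Ck^{-1/2}$. The running maximum of $k^\vartheta|s_k|$ is thus bounded.

With $\vartheta=\min\{1/2,\varepsilon_0/c\}$, this shows that $s_k\to0$. We may then take $\vartheta=1/2$. ∎

**Lemma 4.2.** *For large $k$:*

(i) *if $\eta_k(a)\ne0$, then $k|a|\ge c-Ck^{-1/2}$, and $|\eta_k(a)|\le\sum_{l=j}^{k-1}(|y_l|-|a|)$ for some $j\ge k-C\sqrt k$;*

(ii) *$M_k\le Ck^{-1/2}$, $\ \rho_k\le CM_k/k$ and $M_k^2\le C\sqrt k\,\rho_k$;*

(iii) *$2y_k\bar\eta_{k+1}\ge\|\eta_{k+1}\|^2-\|\eta_k\|^2+\frac{3c}{2k}\rho_{k+1}-Ck^{-7/2}$.*

**Proof.** Let $a>0$ and $\eta_k(a)>0$. By (4.2) and Lemma 4.1, $\varepsilon_0(k-j)/j\le Cj^{-1/2}$, so $k-j\le C\sqrt k$. Now (4.2) gives (i) and the bound on $M_k$. The bound on $\rho_k$ holds because $\eta_k$ vanishes for $|a|\ge K/k$.

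For $a'>a$ we have $u_k(a')+c\ge s_k-s_j-(k-j)a'$ and $\ell_k(a')\le\ell_k(a)$. Hence

$$\eta_k(a')\ge\eta_k(a)-C\sqrt k\,(a'-a).$$

Integration in $a'$ gives the last inequality of (ii).

Since $[\ell_{k+1}]\in[-c,c]$, the projection (2.2) satisfies $(y_k-a-\Delta u_k)\eta_{k+1}\ge0$. Therefore

$$y_k\eta_{k+1}\ge|a||\eta_{k+1}|+\tfrac12(\eta_{k+1}^2-\eta_k^2)-\big|[\ell_{k+1}]-[\ell_k]\big|\,|\eta_{k+1}| .$$

By (i), the first term on the right has $\mu$-integral at least $(c-o(1))\rho_{k+1}/k$. The difference $[\ell_{k+1}]-[\ell_k]$ is $O(1/k)$, and it vanishes for $k|a|\ge c+Ck^{-1/2}$. By (i) again, the last term is supported by a set of length $O(k^{-3/2})$. Its integral is at most

$$Ck^{-5/2}M_{k+1}\le Ck^{-9/4}\rho_{k+1}^{1/2}\le\frac{c}{8k}\rho_{k+1}+Ck^{-7/2}.$$

This proves (iii). ∎

We now describe the oscillator by one complex number. Put

$$X_k=x_k-\Delta\sigma_k,\qquad S_k=s_k-\sigma_k,\qquad\zeta_k=X_k+b_kS_k,$$

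$$b_k=\mathrm i\sqrt{h/k}-\frac1{4k},\qquad m_k=\exp\Big(\mathrm i\sqrt{h/k}-\frac\kappa k\Big).$$

Then $|\zeta_k|$ is comparable to $|X_k|+k^{-1/2}|S_k|$. In particular $A_k=k|\zeta_k|$ is bounded, and

$$x_k=\operatorname{Re}\zeta_k+O(k^{-1/2}|\zeta_k|+k^{-2}),\qquad y_k=\operatorname{Re}\zeta_k+O(k^{-3/2}). \tag{4.3}$$

**Lemma 4.3.** *We have*

$$\zeta_{k+1}=m_k\zeta_k-\bar\eta_{k+1}+O(k^{-3/2}|\zeta_k|+k^{-1/2}\rho_k+k^{-3}). \tag{4.4}$$

**Proof.** By Lemma 3.3(ii), $\psi_k=hS_k/k+r_k$ with $r_k=\bar\eta_k+O(k^{-2}|S_k|+k^{-3})$. With $b'=b_{k+1}-h/(k+1)$, equations (4.1) give

$$S_{k+1}=(1-h/k)S_k+X_k-r_k,\qquad\zeta_{k+1}=X_k+b'S_{k+1}-r_{k+1}+O(k^{-3}).$$

Let $\omega=\sqrt{h/k}$. Both $1+b'$ and $m_k$ equal $1+\mathrm i\omega-(h+\frac14)/k+O(k^{-3/2})$. Both $b'(1-h/k)$ and $m_kb_k$ equal

$$\mathrm i\omega-\frac{h+1/4}{k}-\mathrm i\omega\,\frac{h+1/2}{k}+O(k^{-2}).$$

Substitution gives (4.4). ∎

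**Lemma 4.4.** *The sequence $J_k=k^2(|\zeta_k|^2+\|\eta_k\|^2+c\rho_k/k)$ satisfies, for large $k$,*

$$J_{k+1}\le\Big(1+\frac{2-2\kappa}{k}\Big)J_k-\frac c2\,k\rho_k+Ck^{-3/2}. \tag{4.5}$$

*Moreover $J_k\le c^2+o(1)$.*

**Proof.** Lemma 4.2(ii) gives $\rho_k=O(k^{-3/2})$ and $\|\eta_k\|^2\le Ck^{-1/2}\rho_k$. So $J_k$ is bounded, and

$$0\le J_k-A_k^2\le Ck^{3/2}\rho_k . \tag{4.6}$$

From (4.3) and (4.4),

$$|\zeta_{k+1}|^2\le e^{-2\kappa/k}|\zeta_k|^2-2y_k\bar\eta_{k+1}+Ck^{-3/2}(\rho_k+\rho_{k+1})+Ck^{-7/2}.$$

Insert Lemma 4.2(iii). With $E_k=J_k/k^2$, we obtain

$$E_{k+1}\le e^{-2\kappa/k}|\zeta_k|^2+\|\eta_k\|^2+Ck^{-3/2}\rho_k+Ck^{-7/2}\le e^{-2\kappa/k}E_k-\frac{c}{2k}\rho_k+Ck^{-7/2},$$

which gives (4.5).

Fix $\varepsilon>0$, and call *window* the set $I$ of integers in $[k,k+8\pi\sqrt{k/h}]$. We claim that there is $\delta>0$ such that, for large $k$,

$$J_j\ge(c+4\varepsilon)^2\ \text{ for all }j\in I\quad\Longrightarrow\quad\sum_{j\in I}k\rho_j\ge\delta . \tag{4.7}$$

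Assume the left side, and suppose that the sum is smaller than $\delta$. By (4.4),

$$k\zeta_j=k\zeta_k\,e^{\mathrm i(j-k)\sqrt{h/k}}+O(\delta)+o(1)\qquad(j\in I).$$

Some $j\in I$ has $\rho_j\le C\delta k^{-3/2}$. If $\delta$ is small, (4.6) then shows that $A_k\ge c+3\varepsilon$. The phase makes more than two turns on $I$. By (4.3), we therefore have $ky_j\ge c+2\varepsilon$ for $2\lceil d\sqrt k\rceil$ consecutive indices of $I$, where $d>0$ depends on $\varepsilon$ but not on $\delta$.

Let $c+\varepsilon/2\le ka\le c+\varepsilon$. Each of these steps raises $u_j(a)$ by at least $\varepsilon/k$, whereas $[\ell_j(a)]=-c$. So $\eta_j(a)\ge d\varepsilon k^{-1/2}$ during the second half of them. It follows that $\sum_Ik\rho_j\ge d^2\varepsilon^2f(0)/4$. For small $\delta$ this is a contradiction, and (4.7) is proved.

By (4.5), $J$ falls by at least $c\delta/4$ across any late window satisfying the left side of (4.7). Since $J$ is bounded, only a bounded number of consecutive windows can do so. Thus every large $k$ is preceded, within $O(\sqrt k)$ steps, by an index where $J<(c+4\varepsilon)^2$. During these steps, (4.5) allows $J$ to rise by $O(k^{-1/2})$ at most. As $\varepsilon$ is arbitrary, $J_k\le c^2+o(1)$. ∎

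**Lemma 4.5.** *We have $\rho_k=o(k^{-3/2})$ and $\zeta_{k+1}-m_k\zeta_k=o(k^{-3/2})$. For each $\varepsilon>0$ and for large $k$, the inequality $A_k\le c-\varepsilon$ implies*

$$\zeta_{k+1}=m_k\zeta_k+O(k^{-3/2}|\zeta_k|+k^{-3}). \tag{4.8}$$

**Proof.** Lemma 4.4 and (4.3) give $k|y_k|\le c+o(1)$. By Lemma 4.2, $M_k=o(k^{-1/2})$ and $\rho_k=o(k^{-3/2})$. The second assertion follows from (4.4), and it shows that $\Delta A_k=o(k^{-1/2})$.

If $A_k\le c-\varepsilon$, we deduce that $k|y_l|\le c-\varepsilon/2$ for $k-C\sqrt k\le l\le k$. Lemma 4.2(i) then forces $\eta_k=\eta_{k+1}=0$, and (4.4) reduces to (4.8). ∎

We call a run *exceptional* if $\kappa<2$ and $x_k=O(k^{-2})$.

**Theorem 4.1.** *Suppose that all the demand has the gauge $c\|\cdot\|_1$, that* (R) *holds and that the start is regular. Consider one coordinate, with marginal density $f$, and let $\kappa=cf(0)+1/4$.*

(1) *If $\kappa<2$ and the run is not exceptional, there exist $R>0$ and real numbers $\theta_k$ such that*

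$$x_k=\frac{R}{k^{\max\{1,\kappa\}}}\big(\cos\theta_k+o(1)\big),\qquad\Delta\theta_k\sim\sqrt{2cf(0)/k}.$$

*If $\kappa<1$, then $R=c$.*

(2) *For fixed $p_0$, the points $x_0$ giving exceptional runs form a closed set. If a run is exceptional, then for every large $k_1$ and every sufficiently small $t\ne0$, the run started from $(x_{k_1}+t,p_{k_1})$ is not. In particular, the behaviour in* (1) *occurs for every such problem with $\kappa<2$.*

(3) *We have $x_k=O(k^{-2})$ if $\kappa>2$, and $x_k=O(k^{-2}\log k)$ if $\kappa=2$. In both cases $x_k$ is not $o(k^{-2})$, provided that $p_0=0$, that $f'(0)$ exists and that $2cf'(0)/(3f(0))$ is not an integer.*

**Proof.** We first show that $A_k$ has a limit $A$. If $\kappa>1$, (4.5) gives $J_k\to0$, so $A=0$. If $\kappa=1$, (4.5) shows that $J_k$ converges, and so does $A_k$ by (4.6) and Lemma 4.5.

Let $\kappa<1$. For $\varepsilon>0$ and large $k$, (4.8) gives

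$$\Delta A_k\ge(1-\kappa)\varepsilon/(2k)\qquad\text{whenever }\varepsilon\le A_k\le c-\varepsilon .$$

Since $\Delta A_k\to0$, the inequality $\limsup A_k>\varepsilon$ implies $\liminf A_k\ge c-\varepsilon$. Together with Lemma 4.4, this shows that $A_k$ tends to $0$ or to $c$.

If $A>0$, assertion (1) follows from (4.3) and Lemma 4.5, with $R=A$ and $\theta_k=\arg\zeta_k$.

Suppose that $A=0$, so that (4.8) eventually holds. Put $P_k=\prod_{j=1}^{k-1}m_j$ and $Z_k=\zeta_k/P_k$. Then $k^\kappa|P_k|$ has a positive limit, and

$$|\Delta Z_k|\le C(k^{-3/2}|Z_k|+k^{\kappa-3}). \tag{4.9}$$

For $\kappa\ge2$, summation gives the upper bounds of (3), both for $\zeta_k$ and for $x_k$. For $\kappa<2$, the sequence $Z_k$ has a limit $Z$. If $Z\ne0$, then $\kappa>1$ because $A=0$, and (1) holds with $\theta_k=\arg(ZP_k)$. If $Z=0$, summing (4.9) from $k$ to infinity gives

$$|\zeta_k|\le Ck^{-2}, \tag{4.10}$$

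and the run is exceptional. This proves (1).

The derivation of (4.10) applies, with uniform constants, at every large $k$ such that $A_j\le c/2$ for all $j\ge k$. Since $\Delta A_k=o(1)$ uniformly, (4.10) at the index $k$ implies $A_{k-1}\le c/2$. By backward induction, exceptional runs satisfy (4.10) uniformly in the sense of our convention. Each $x_k$ depends continuously on $x_0$, so the exceptional set is closed.

Now take an exceptional run. Choose $k_0$ anew, so that $|s_k|+k|y_k|\le c/2$ for $k\ge k_0$, and take the canonical $q$. For large $k_1$, let $(\tilde x_k,\tilde s_k)$, $k\ge k_1$, belong to the run started from $(x_{k_1}+t,p_{k_1})$, where $0<|t|\le1$. Suppose that it too is exceptional.

By Lemma 4.1 and the uniform bound (4.10), we have $|\tilde s_k|+k|\tilde y_k|<c$ beyond an index independent of $t$. If $t$ is small, continuity gives the same inequality at the earlier indices. So Lemma 3.3(i) applies to both runs, with the same functions $\Psi_k$. Subtract the two systems and repeat the computation of Lemma 4.3. The numbers $\zeta_k'=\tilde x_k-x_k+b_k(\tilde s_k-s_k)$ satisfy

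$$\zeta'_{k+1}=\big(m_k+O(k^{-3/2})\big)\zeta'_k,\qquad\zeta'_{k_1}=t,$$

with a constant independent of $k_1$. Hence $\zeta'_k/P_k$ has a nonzero limit, and $\limsup k^\kappa|\tilde x_k-x_k|>0$. This is impossible for two exceptional runs, and (2) follows.

Finally, let $\kappa\ge2$ and $p_0=0$. Then $u_{k_0}$ is piecewise affine with integer slopes. So $q(a)=\tau_\pm a$ for small $\pm a>0$, with integers $\tau_\pm$. Direct integration gives

$$k^2\Psi_k(0)\to\beta=\tfrac12c^2f(0)(\tau_+-\tau_-)+\tfrac13c^3f'(0),$$

and $\beta\ne0$ under the hypothesis of (3). Since $S_k=O(k^{-3/2}\log k)$, we get $ks_k\to-\beta/h$. But $s_k=-\sum_{j\ge k}(2x_j-x_{j-1})$, so $x_k$ cannot be $o(k^{-2})$. ∎

**Remark 4.1.** Suppose that $\kappa<2$, and that $\mu$ is symmetric and not carried by $[-c,c]$. Then no start $(x_0,0)$ with $x_0\ne0$ sufficiently small is exceptional. Indeed, the proof of (2) applies with $q=0$ and the reference run $x_k=s_k=0$. We have $\tilde s_1=x_0$. The finitely many steps preceding $k_1$ cannot cancel $(\tilde x_k,\tilde s_k)$, because $\Psi_k'<1$ near $0$ for $k\ge1$.

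## 5. Mixed gauges

We now consider two classes. The first, $\mu_1$, has the gauge $c\|\cdot\|_1$ and satisfies (R). The second, $\mu_2$, has a gauge $\gamma$, and we assume:

**(S)** $\gamma$ is of class $C^3$ outside the origin, the support of $\mu_2$ does not contain $0$, and $H_2=\int Q\,d\mu_2$ is positive definite, where $Q(a)=\nabla^2\gamma(-a)$.

For the Euclidean norm with $n\ge2$ and $\mu_2\ne0$, only the condition on the support needs checking.

The Hessian of the rectilinear cost at $0$ is $H_1=\operatorname{diag}(2cf_i(0))$, where the $f_i$ are the marginal densities of $\mu_1$. The matrix $\Lambda=H_2^{-1}H_1$ is diagonalizable, with positive eigenvalues. The quantities $s_k$ and $\psi_k$ of Section 3.2 are now vectors, and the start is regular.

We first show that the smooth class suppresses the oscillation.

**Lemma 5.1.** *Both $x_k$ and $y_k$ equal $-H_2^{-1}\psi_k+O(k^{-2})$.*

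**Proof.** In this proof, norms and integrals refer to $\mu_2$, and $\bar W=\int W\,d\mu_2$. On the second class put $w_k=u_k-u^*$ and $d_k=y_k+w_k-w_{k+1}$. Then $u_{k+1}\in\partial\gamma(d_k-a)$. By monotonicity, (S) and the boundedness of the polar ball,

$$(w_{k+1},d_k)\ge0,\qquad|w_{k+1}|\le C|d_k|,\qquad w_{k+1}=Qd_k+O(|d_k|^2).$$

The first two relations give $|w_k+y_k|^2\ge(1+C^{-2})|w_{k+1}|^2$. By (3.1), $w_k$ and $d_k$ are therefore $O(1/k)$, uniformly in $a$.

Put $\chi_k=-H_2^{-1}\psi_k$, $X_k=x_k-\chi_k$ and $W_k=w_k-Q\chi_k$. Then $\bar W_k=g_k$, and $\Delta\chi_k=O(k^{-2})$ by Lemma 3.2. Up to $O(k^{-2})$, the pair $(X_{k+1},W_{k+1})$ is thus the image of $(X_k,W_k)$ under the linear map $(X,W)\mapsto(X',W')$ defined by

$$W'=Qd,\qquad d=X-\bar W+W-W',\qquad X'=X-\bar W'.$$

Let $V(W)=\|W\|^2-|\bar W|^2$ and $\mathcal N(X,W)=|X|^2+V(W)$. Expanding the squares gives

$$\mathcal N(X,W)-\mathcal N(X',W')=|\bar W'|^2+V(W-W')+2\int(Qd,d)\,d\mu_2 .$$

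The last integral is at least $\|W'\|^2/C$, so the right side controls $\|W'\|^2+V(W)$. It also controls $|X|^2$, because

$$H_2X=\bar W'-\int Q(W-\bar W-W')\,d\mu_2,\qquad\|W-\bar W\|^2\le V(W).$$

The map is therefore a strict contraction for $\mathcal N^{1/2}$, and $\mathcal N(X_k,W_k)^{1/2}=O(k^{-2})$. Since $V(W)\ge\mu_1(\mathbb R^n)\|W\|^2$, both $X_k$ and $g_k$ are $O(k^{-2})$. ∎

**Remark 5.1.** If $\mu_1=0$ and (S) holds, the same contraction applies with $\chi_k=0$. The only error term is $O(|d_k|^2)=o(|d_k|)$, and $\|d_k\|^2\le\mathcal N(X_k,W_k)$. The convergence is then linear.

**Lemma 5.2.** *We have $k\psi_k\to0$.*

**Proof.** Fix a coordinate of the rectilinear class, and let $\nu_k=-u_k'$. Then $0\le\nu_k\le k$ and $\int\nu_k\,da=2c$. Integrating by parts, define

$$\phi_k=f(0)\int(u_k-u^*)\,da=f(0)\int a\,\nu_k\,da,$$

$$\Gamma_k=f(0)\int a(u_k-u^*)\,da=\frac{f(0)}2\int a^2\nu_k\,da .$$

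By Lemma 3.2(i), the quantities $\phi_k-\psi_k$, $\Delta\phi_k$ and $\Gamma_k$ are $O(k^{-2})$, and $\Delta\Gamma_k=O(k^{-3})$.

Where $\nu_{k+1}>0$ the projection is inactive, so that $\Delta u_k=y_k-a$. Hence (2.3), which holds for each coordinate, yields

$$y_k\Delta\phi_k-\Delta\Gamma_k\ge\frac{f(0)}{k+1}\int(y_k-a)^2\nu_{k+1}\,da\ge\frac{2\Gamma_{k+1}-2y_k\phi_{k+1}}{k+1}.$$

Sum over the coordinates, writing now $\phi_k$ for the vector and $\Gamma_k$ for the sum. Put $F_k=\frac12(H_2^{-1}\phi_k,\phi_k)$. By Lemma 5.1,

$$(y_k,\Delta\phi_k)=-\Delta F_k+O(k^{-4}),\qquad(y_k,\phi_{k+1})=-2F_k+O(k^{-3}).$$

So $U_k=\Gamma_k+F_k\ge0$ satisfies $-\Delta U_k\ge2(U_k+F_k)/k-Ck^{-4}$, whence

$$(k+1)^2U_{k+1}\le k^2U_k-2kF_k+Ck^{-2}.$$

It follows that $\sum_k|k\phi_k|^2/k<\infty$. Since the increments of $k\phi_k$ are $O(1/k)$, this forces $k\phi_k\to0$. ∎

**Theorem 5.1.** *Assume* (R) *and* (S). *For every regular start,*

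$$x_k=\sum_{\lambda<1}k^{-1-\lambda}\,\xi_\lambda+O(k^{-2}\log k),$$

*where $\lambda$ runs through the distinct eigenvalues of $H_2^{-1}H_1$ smaller than one, and $\xi_\lambda$ belongs to the corresponding eigenspace. The logarithm may be omitted if $1$ is not an eigenvalue. There are regular starts for which all the $\xi_\lambda$ are nonzero.*

**Proof.** By Lemmas 5.1, 5.2 and 3.2(ii), each coordinate eventually satisfies $|s_k|+k|y_k|<c$. Lemma 3.3 then gives $\psi_k=H_1s_k/k+O(k^{-2})$. Hence

$$s_{k+1}=(I-\Lambda/k)s_k+O(k^{-2}),\qquad x_k=-\Lambda s_k/k+O(k^{-2}). \tag{5.1}$$

Take the component of $s_k$ in the eigenspace of $\lambda$, divide it by the product of the factors $1-\lambda/j$, and sum. This component equals a constant vector times $k^{-\lambda}$, plus $O(1/k)$, if $\lambda<1$. It is $O(k^{-1}\log k)$ if $\lambda=1$, and $O(1/k)$ if $\lambda>1$. The expansion follows.

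To prove the last assertion, choose $v$ with $|v|\le c/2$ and with a nonzero component $v_\lambda$ in every eigenspace. Let $N$ be large. We construct a run numbered from $N$, and all constants below are independent of $N$ and $v$.

On the first class put $u_N=[v-Na]$, coordinate by coordinate. Put $x_N=-H_2^{-1}\psi_N=O(1/N)$, and on the second class put $u_N=\nabla\gamma(x_N-a)$. Then $g_N=\int u_N\,d\mu=O(N^{-2})$, and $(x_N,u_N-g_N)$ is a regular start.

On the second class, $|\Delta u_N|\le|g_N|$. On the first, $\Delta u_N$ is $O(1/N)$ and vanishes outside a set of measure $O(1/N)$. Thus $D_{N+1}=O(N^{-3})$, and Proposition 3.1 gives $|y_k|\le C/k$ for all $k\ge N$.

Lemma 3.2(i) now holds for all $k\ge N$. Indeed, its proof covers $k\ge2N$, and for $k\le2N$ the variables concerned start at their bounds and stay there. Lemma 5.1 also holds for all $k\ge N$, since $w_N=O(1/N)$, $X_N=0$ and $W_N=O(N^{-2})$.

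As long as Lemma 3.3(i) applies, with $q=0$, we have (5.1). Therefore

$$|s_k|+k|y_k|\le C(|v|+1/N).$$

For $v$ small and $N$ large the right side is smaller than $c$, so by induction that lemma applies for all $k\ge N$. For $\lambda<1$, the component of $s_k$ divided by $\prod_{j=N}^{k-1}(1-\lambda/j)$ converges to

$$v_\lambda+O\Big(\sum_{j\ge N}(j/N)^\lambda j^{-2}\Big)=v_\lambda+O(1/N).$$

This limit is nonzero when $N$ is large, and then $\xi_\lambda\ne0$. ∎

A change of step size multiplies $H_1$ and $H_2$ by the same factor. It leaves the exponents of Theorem 5.1 unchanged.

## 6. Examples

The following values are computed from the theorems.

**Problem 1.** The demand is uniform on $[-1,1]$ and the gauge is $c|\cdot|$, so $\kappa=c/2+1/4$. For $c<3/2$, every run from a regular start which is not exceptional satisfies

$$\limsup kx_k=c,\qquad\liminf kx_k=-c .$$

By Remark 4.1, this includes all starts $(x_0,0)$ with small $x_0\ne0$ when $c<1$. The exponent is $5/4$ for $c=2$ and $7/4$ for $c=3$. For $c>7/2$ the error is always $O(k^{-2})$.

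**Problem 2.** In the plane, a share $t$ of the demand is uniform on $[-1,1]^2$, with gauge $c\|\cdot\|_1$. The rest is uniform on the ring $1\le|a|\le3$, with gauge $c|\cdot|$. The optimum is $0$, and

$$H_1=ct\,I,\qquad H_2=\tfrac14c(1-t)\,I .$$

For $t=0$ the convergence is linear. For $0<t<1/5$, the slowest runs from regular starts have exact order $k^{-1-4t/(1-t)}$, for every $c$. The exponent decreases to one as the rectilinear share tends to zero.

These laws also describe large finite problems over a long initial range. Move each demand point $a$ to a point $\tilde a$ of a finite set, with $\|\tilde a-a\|\le\varepsilon$, and start with $p_0=0$. The resulting iteration is exactly that of [9]. Each step is nonexpansive in $z_k$ and is altered by at most $\varepsilon$, so the two locations differ by at most $k\varepsilon$ at step $k$. A law of order $k^{-\alpha}$ is therefore inherited as long as $k^{1+\alpha}\varepsilon$ is small.

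## 7. Concluding remarks

Theorem 4.1 gives a rule for the step size of a rectilinear problem. If $c>7/(4f_i(0))$ for every $i$, the location error is $O(k^{-2})$, and the objective error is then $O(k^{-4})$. Theorem 5.1 shows that no common rescaling of the gauges can guarantee this for a mixed problem in which $H_2^{-1}H_1$ has an eigenvalue smaller than one.

Some points remain open. We have shown that exceptional runs are unstable, but we have not measured the set of $x_0$ which produce them when $p_0=0$. Our exact laws also use the product structure of the polar ball of $\|\cdot\|_1$. For another polyhedral gauge the dual variables move along edges in several linearly dependent directions, and we do not know whether the Hessians still determine the exponents.
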